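# A Short Proof of the Guarantee for Data-aware Discrete Integration

Claude

*Autonomous unpublished manuscript*

## 1. ABSTRACT

Han's data-aware algorithm estimates a sum $W$ of $2^n$ nonnegative weights. It bisects the $n+1$ quantile levels of the WISH algorithm and skips intervals that matter little. We give a short, self-contained proof of its constant-factor guarantee. With exact quantiles, its upper bound is at most three times its lower bound. With an exact MAP oracle and at least $18\ln(2n/\delta)$ random parity systems per level, its output lies in $[W/4,\,9W/2]$ with probability at least $1-\delta$. The factor originally claimed was 36.

For exact quantiles and $n$ a power of two, we also show that the number of levels queried is within a factor $O(\log n)$ of the fewest that certify the same guarantee. An additive $O(\log n)$ bound against this benchmark is false.

## 2. INTRODUCTION

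The WISH algorithm [2] estimates $W$ from the weights of rank $1,2,4,\dots,2^n$, each found approximately by optimization under parity constraints. Han [1] proposed querying only some of these ranks. The main result of [1] is that a constant-factor guarantee survives the skipping. The factor is $3$ for exact quantiles, and $2^{2d+1}+2^d$ for any $d\ge2$ when quantiles are estimated by hashing.

We obtain both statements from one chain of inequalities. Let $\widehat W$ be the output, $U$ the final upper estimate, and $L^*$ the largest lower estimate computed. If the answers distort ranks by at most a factor $\lambda$ upward and $\mu$ downward, then

$$W/\lambda\;\le\;U\;\le\;2\widehat W\;\le\;3L^*\;\le\;3\mu W. \tag{2.1}$$

The two inner inequalities are algebra and hold for arbitrary nonnegative answers. The two outer ones are a change of variable and hold whichever levels were skipped. So the skipping error and the hashing error never have to be analyzed together. Exact quantiles have $\lambda=\mu=1$, and hashing gives $\lambda=2$, $\mu=3$.

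**Comparison with earlier proofs.** The WISH analysis has three parts: a hashing lemma, a factor-2 bracket for $W$, and a lemma comparing sums with shifted indices. The proof in [1] imports all three. It then counts skipped intervals depth by depth, accounts separately for skipped and unskipped intervals, and reworks the shifted sums in an appendix. Here only the hashing lemma remains, and we prove it. One identity and one substitution replace the rest. The only outside result used is Hoeffding's inequality.

The closest later work is AdaWISH [3], a bisection scheme with a constant-factor guarantee and logarithmic regret. From memory, and without having rechecked its text, it uses a different stopping test, takes its accuracy from the WISH lemmas, and has a multiplicative regret bound. Our regret statement follows that form.

The algorithm and its length-proportional error budget come from [1]. The moment method of Lemma 3 is standard and is used in [2, 4]. Real-valued ranks padded with zeros appear in [4]. Instance-wise bounds for adaptively querying a monotone function, with additive error, are proved in [5].

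## 3. PROBLEM DEFINITION AND ASSUMPTIONS

### 3.1 Problem Definition

Given $n\ge2$ and $w:\{0,1\}^n\to[0,\infty)$, we want to estimate $W=\sum_\sigma w(\sigma)$.

For $0<x\le2^n$, let $C(x)$ be the $\lceil x\rceil$-th largest weight. Put $C(x)=0$ for $x>2^n$, and write $C_i=C(2^i)$. Then $C$ is non-increasing, and

$$\int_0^\infty C(tx)\,dx=W/t\qquad\text{for every }t>0. \tag{3.1}$$

### 3.2 Assumption

A *query at level* $i\in\{0,\dots,n\}$ returns a number $M_i$. As in [1], there are two models.

* **Exact model.** $M_i=C_i$.
* **Hashing model.** A MAP oracle returns $\max\{w(\sigma):A\sigma=b \bmod 2\}$, taken to be $0$ if there is no solution. For $i\ge1$, $M_i$ is a median of $T$ such values, with independent uniform $A\in\{0,1\}^{i\times n}$ and $b\in\{0,1\}^i$. Level $0$ has no constraint, so one call gives $M_0=C_0$.

## 4. PRELIMINARIES

### 4.1 Parity Constraints

Say that $\sigma$ *survives* if $A\sigma=b \bmod 2$. The vector $A\sigma+b$ is uniform and independent of $A$. For $\tau\ne\sigma$, the vector $A(\sigma+\tau)$ is uniform. So at level $i$ each configuration survives with probability $2^{-i}$, and each pair survives with probability $4^{-i}$.

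We use Hoeffding's inequality [6] in the following form. If $T$ independent events each have probability at most $1/3$, then the probability that at least $T/2$ of them occur is at most $e^{-T/18}$.

### 4.2 Lower Area, Upper Area and Amplitude

Let $Q$ be a set of queried levels containing $0$ and $n$. An *interval* of $Q$ is a pair $(j,k)$ of consecutive elements, and its *length* is $k-j$. With sums taken over intervals, define

$$L(Q)=M_0+\sum_{(j,k)}M_k(2^k-2^j),\qquad U(Q)=M_0+\sum_{(j,k)}M_j(2^k-2^j),$$

$$\mathrm{AoI}(j,k)=(M_j-M_k)(2^k-2^j).$$

The areas $L$ and $U$ are called $alb$ and $aub$ in [1]. We include the heaviest item $M_0$ in both, as Lemma 2 of [1] does. Without it, the factor 3 fails when only one weight is nonzero.

## 5. THE ALGORITHM

**Algorithm 1** (Han [1]).

1. Query levels $0$ and $n$. The interval $(0,n)$ is open.
2. While some interval is open, perform one round:
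   * Split every open interval $(j,k)$ by querying level $\lfloor (j+k)/2\rfloor$.
   * Compute $L=L(Q)$ for the set $Q$ of levels queried so far.
   * Close each new interval $(j,k)$ that has length $1$ or passes the test
   $$\mathrm{AoI}(j,k)\le\frac{k-j}{n}\,L. \tag{5.1}$$
   The other new intervals are open.
3. Let $\widetilde M_i=M_j$, where $j$ is the largest queried level with $j\le i$. Return
$$\widehat W=M_0+\sum_{i=1}^n2^{i-1}\widetilde M_i .$$

Let $L^*$ be the largest value of $L$ computed in the run.

Two points in the draft [1] need a reading. First, we take its filling step to leave queried values unchanged. Second, its pseudocode prints the coefficient in (5.1) as $2^{-n/(k-j)}$, up to an index slip, while its analysis uses $(k-j)/n$. The printed test is the stricter one. Our accuracy proof uses only that closed intervals longer than $1$ satisfy (5.1), so it covers both tests.

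## 6. ANALYSIS

### 6.1 The Cost of Skipping

**Lemma 1.** *For any nonnegative answers $M_i$, monotone or not, the final set $Q$ satisfies $U(Q)\le2\widehat W\le3L^*$.*

*Proof.* Since $U(Q)=M_0+\sum_{i=0}^{n-1}2^i\widetilde M_i$, we have $2\widehat W=U(Q)+2^nM_n\ge U(Q)$.

The sums $\widehat W$ and $L(Q)$ differ only at unqueried levels. At a level $i$ with $j<i<k$, the first has $2^{i-1}M_j$ and the second has $2^{i-1}M_k$. Hence

$$\widehat W-L(Q)=\sum_{(j,k)}(M_j-M_k)(2^{k-1}-2^j). \tag{6.1}$$

Intervals of length $1$ contribute zero. Every other interval passed (5.1), so it contributes at most

$$\tfrac12\max\{0,\mathrm{AoI}(j,k)\}\le\frac{k-j}{2n}\,L^* .$$

The lengths add up to $n$, so $\widehat W\le L(Q)+L^*/2\le 3L^*/2$. ∎

### 6.2 The Cost of Inexact Ranks

**Lemma 2.** *Let $\lambda,\mu\ge1$, and let $Q$ be any set of levels containing $0$ and $n$. Suppose that $M_0=C_0$ and*

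$$C(\lambda2^i)\le M_i\le C(2^i/\mu)\qquad\text{for all }i\in Q. \tag{6.2}$$

*Then $U(Q)\ge W/\lambda$ and $L(Q)\le\mu W$.*

*Proof.* For an interval $(j,k)$ and $2^j<x\le2^k$, monotonicity of $C$ gives $M_j\ge C(\lambda x)$ and $M_k\le C(x/\mu)$. For $0<x\le1$, both inequalities hold with $M_0$ on the left. Integrate over $(0,2^n]$ and apply (3.1), noting that $C(\lambda x)=0$ for $x>2^n$. ∎

**Lemma 3.** *In the hashing model, for each $1\le i\le n$,*

$$\Pr\big[\,C(2\cdot2^i)\le M_i\le C(2^i/3)\,\big]\ge1-2e^{-T/18}.$$

*Proof.* Let $Y$ be the value of one oracle call. Fewer than $2^i/3$ configurations weigh more than $C(2^i/3)$. By the union bound, $\Pr[Y>C(2^i/3)]\le1/3$.

Next we show $\Pr[Y<C(2^{i+1})]\le1/3$. For $i=n$ the event is impossible. For $i<n$, let $X$ count the survivors among the $2^{i+1}$ heaviest configurations. Then $\mathbb EX=2$ and $\mathbb EX^2\le2+4$. By Cauchy–Schwarz, $\Pr[X>0]\ge(\mathbb EX)^2/\mathbb EX^2\ge2/3$, and $X>0$ implies $Y\ge C(2^{i+1})$.

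A median violates either bound only if at least half of the $T$ calls do. Apply Hoeffding's inequality to each side. ∎

### 6.3 Estimating the Total Weight

**Theorem 1.** *Let $n\ge2$. Algorithm 1, with test (5.1) or any stricter test, queries each level at most once and has the following guarantees.*

*(a) In the exact model, the final areas satisfy $L\le W\le U\le3L$, and $W/2\le\widehat W\le3W/2$.*

*(b) In the hashing model, let $0<\delta<1$ and $T\ge18\ln(2n/\delta)$. The algorithm makes at most $1+nT$ MAP calls, and with probability at least $1-\delta$,*

$$W/4\le\widehat W\le9W/2 .$$

*Proof.* Each query in step 2 lies strictly between two consecutive queried levels, so no level is repeated. Suppose that (6.2) holds at all levels. Lemma 2 then applies to the set $Q$ of every round, so $L^*\le\mu W$ and $U\ge W/\lambda$. Together with Lemma 1, this is the chain (2.1).

For (a), take $\lambda=\mu=1$. Adding an exact value never lowers $L$, so $L^*$ is the final $L$.

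For (b), draw the parity constraints of all levels before the run, which does not change its distribution. By Lemma 3 and a union bound, (6.2) holds at all levels with $\lambda=2$ and $\mu=3$, except with probability at most $2ne^{-T/18}\le\delta$. ∎

**This contains the statement in [1].** Part (a) is its 3-approximation. For hashing, [1] takes $T=\lceil\ln(n/\delta)/\alpha\rceil$, with $\alpha\le0.0042$ when $d=2$. Since $n/\delta\ge2$, every $0<\alpha\le1/36$ meets the hypothesis of (b). Both $W$ and $\widehat W$ then lie in $[W/4,9W/2]$. The endpoints have ratio $18$, which is less than $2^{2d+1}+2^d$ for every $d\ge2$.

### 6.4 Regret Bound

The draft [1] also compares its query count with that of an algorithm that knows $C$ in advance. It argues the case of two platforms separated by a cliff, using exact values. We prove a bound for all inputs. Theorem 1 does not depend on this subsection.

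In the exact model, let $\mathrm{OPT}$ be the smallest size of a set of levels $B\supseteq\{0,n\}$ with $U(B)\le3L(B)$. Such a set has $U(B)\le3W$.

**Theorem 2.** *In the exact model, with $n$ a power of two and test (5.1), the final set $Q$ satisfies the following.*

*(a) If $C_i>C_{i+1}$ for at most $r$ indices $0\le i<n$, where $r\ge1$, then $|Q|\le2+r\log_2n$.*

*(b) For every set of levels $B\supseteq\{0,n\}$ with $U(B)\le3W$,*

$$|Q|\le2+(|B|-1)(4\log_2n+2).$$

*In particular, this holds with $|B|=\mathrm{OPT}$.*

*Proof.* There are at most $\log_2 n$ rounds. They split intervals of length $m=n,n/2,\dots,2$ in turn, and the first round makes one query.

(a) After the first round, an open interval has positive AoI and so contains a drop. Each round therefore makes at most $r$ queries.

(b) Consider the start of a round with $2\le m<n$, and let $L,U$ be the current areas. Since $L$ never decreases, the closed intervals have total AoI at most $L$. An open interval $(j,k)$ has AoI equal to $2^m-1$ times the area of the rectangle $(0,2^j]\times(C_k,C_j]$. These rectangles, which are slices as in [2], are disjoint and lie under the staircase of area $L$. Thus

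$$W\le U=L+\sum\mathrm{AoI}\le(2^m+1)L .$$

Let $(j,j+m)$ be open. It failed (5.1), so $C_j2^{j+m}>2L/n$, and in particular $C_j>0$. Let $(p,q)$ be the interval of $B$ with $p\le j<q$. Then

$$C_j2^{q-1}\le C_p(2^q-2^p)\le U(B)\le3W\le4\cdot2^mL<2n\,4^m\,C_j2^j .$$

Hence $0<q-j<2m+\log_2(4n)$. Since $j$ is a multiple of $m$, each of the $|B|-1$ choices of $q$ accounts for at most $3+\log_2(4n)/m$ open intervals. This bound also covers the single query of the first round. Summing over $m=2,4,\dots,n$ gives at most $(|B|-1)(3\log_2n+\log_2(4n))$ queries besides levels $0$ and $n$. ∎

For one cliff between flat platforms, part (a) gives the count $\log_2n+2$ stated in [1].

The "working condition" of [1], applied to the whole range, allows nearly flat platforms on either side of a cliff $(i,i+1)$. Their total AoI is at most a lower area, and hence at most $W$. The set $B=\{0,i,i+1,n\}$ then has $U(B)\le L(B)+W+2^iC_i\le3W$, so part (b) gives $|Q|\le12\log_2n+8$.

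We do not prove the two stronger readings of the regret discussion in [1], because they are false in this formalization. The Appendix gives counterexamples.

## 7. APPENDIX: LIMITS OF THE REGRET BOUND

Work in the exact model with test (5.1), and let $n\ge4$ be a power of two.

**The regret is not additive.** Let $C(1)=1$, and let $C(x)=2^{-i}$ on $(2^{i-1},2^i]$ for $1\le i\le n$. Then $W=1+n/2\le n$. An interval of length $\ell\ge2$ has

$$\mathrm{AoI}=(1-2^{-\ell})(2^\ell-1)>\ell\ge\ell L/n,$$

so all $n+1$ levels are queried. Let $B$ omit the levels congruent to $3$ modulo $4$. Then $U(B)=1+5n/4$ and $L(B)=1+7n/16$, so $U(B)\le3L(B)$. Therefore $|Q|-\mathrm{OPT}\ge n/4$.

**The count $\log_2n+2$ can fail for nearly flat platforms.** Take $C_0=1$, $C_1=\dots=C_{n-1}=2^{-n}$ and $C_n=0$, with the cliff at $(0,1)$. The platform $(1,n)$ has AoI less than $1\le L$, so the working condition holds. For $2\le m\le n/2$, the intervals $(0,m)$ and $(n-m,n)$ both have AoI at least $3/4$. When they are tested, $L<5/4$, so the threshold is below $5/8$. Both stay open, and the algorithm queries $2\log_2n+1$ levels.
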